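# Spectral Learning of Latent-Variable PCFGs from Rule Counts Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a latent-variable PCFG can be learned in polynomial time from training trees that have been reduced to unordered bags of skeletal rules. Under a singular value condition on the second moments of the rule counts, a spectral algorithm recovers the distribution over trees, apart from the order of siblings with the same label, which no bag can reveal. The algorithm uses moments of order at most four, and we prove that order three is not enough. The condition holds for almost every grammar over a range of sizes that is optimal for it up to a constant factor. Over nearly the same range, a small random perturbation of any grammar has polynomial sample complexity.

**Keywords:** latent-variable PCFGs, spectral learning, method of moments, unordered data

## 1. Introduction

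An ordinary PCFG is estimated from a treebank by counting rules. A latent-variable PCFG (L-PCFG) attaches a hidden state to each non-terminal in order to capture dependencies between neighboring rules (Matsuzaki et al., 2005; Petrov et al., 2006). Algorithms for L-PCFGs accordingly look at which rules are next to which. The spectral algorithm of Cohen et al. (2014), for example, correlates the rule at a node with features of the tree above it and of the two trees below it.

In this paper we ask whether adjacency has to be observed at all. Suppose that each training tree is cut into its rules, and that the learner is told only how often each rule occurred in that tree. We call this count vector a *bag*. A bag can be compatible with exponentially many trees and sentences. The probabilities of the trees within one bag are exactly what an ordinary PCFG cannot distinguish and an L-PCFG can. Can these probabilities be learned efficiently from bags?

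We show that they can. The algorithm (Figure 1) consists of singular value decompositions and least-squares problems. It returns the same kind of tensors as the algorithm of Cohen et al. (2014), so its output can be passed directly to their inside-outside algorithms. The results are as follows:

- *A low-rank form for the moments.* Theorem 3 shows that the second factorial moment of the bag has rank at most twice the number of refined non-terminals. One of its factors has a known pattern of zeros.
- *Observable representations.* Theorem 6 uses these zeros to express the tensors of the grammar through moments of order two, three and four.
- *Estimating the model.* Theorem 7 shows that the $\ell_1$ error, summed over trees of all sizes, falls at rate $1/\sqrt{M}$ with $M$ bags, with polynomial constants. It is even enough to see the size of each bag and four rules drawn from it at random (Corollary 8).
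- *The scope of the method.* Theorem 9 verifies the singular value condition for generic and for randomly perturbed grammars. Theorem 10 shows that fourth moments are necessary.

With one-rule features, the algorithm of Cohen et al. (2014) reads four *adjacent* rules: those at a node, at its parent and at its two children. Our results show that four rules from random, undisclosed positions can take their place, at a polynomial cost in samples.

## 2. Related Work

Spectral algorithms for trees build on the work of Hsu et al. (2009) on hidden Markov models. Bailly et al. (2010) and Cohen et al. (2014) learn tree models up to linear transforms, and Cohen and Collins (2014) recover the parameters themselves under a pivot assumption. All of these methods use features of the inside and outside trees at a node. The sample bound of Cohen et al. (2014) concerns trees of one size, and grows with the inverse of the smallest binary rule probability. Ours covers all sizes at once and allows rules of probability zero, but depends on the expected size of a tree.

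The closest work in spirit is that of Hsu et al. (2012). Their moments also mix many tree topologies, and they introduce linear *unmixing* to separate them. They observe words in their positions, assume a known distribution over topologies, and give algorithms for restricted models, such as those in which the two children are generated independently by the same matrix. Bailly et al. (2013) and Clark and Fijalkow (2020) also learn grammars from ordered strings. Our data are incomparable with strings, since we see rule labels but no positions. Our rule tensors have no product structure, and the distribution over topologies is unknown and depends on the hidden states.

Unordered data have been studied for chains. Rabbat et al. (2008) fit a Markov chain to shuffled paths by EM. Huang and Schneider (2013) give a tensor method for hidden Markov models in which each observation comes from a separate run, stopped at a random time.

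For grammars, Parikh (1966) showed that symbol counts cannot distinguish context-free from regular languages. This fails in the presence of weights (Petre, 1999; Bhattiprolu et al., 2017; Ganty and Gutiérrez, 2018). Computing the law of the counts from a given branching process is a classical problem (Good, 1960; Chaumont and Liu, 2016). We solve an inverse problem in which the types are hidden. We know of no published algorithm with a guarantee for learning L-PCFGs from rule counts.

Several of our tools are standard. Outside probabilities are derivatives of the inside computation (Eisner, 2016), and can be viewed as Lagrange multipliers (LeCun, 1988). We use matrix perturbation bounds (Stewart and Sun, 1990) and the median-of-means estimator (see Lugosi and Mendelson, 2019). Theorem 9 is a smoothed analysis in the sense of Spielman and Teng (2004). Its proof uses leave-one-out distances, as in Bhaskara et al. (2014), and a net argument of the kind used for random matrices with prescribed zeros (Rudelson and Zeitouni, 2016).

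## 3. Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. For a matrix $A$, $\sigma_j(A)$ is its $j$'th largest singular value (zero if $j$ exceeds the rank), $\sigma_{\min}(A)=\min_{\|x\|=1}\|Ax\|$, and $A^+$ is its pseudo-inverse.

For a tensor $C\in\mathbb R^{m\times m\times m}$ and row vectors $y^1,y^2$, the row vector $C(y^1,y^2)$ has $i$'th entry $\sum_{j,k}C_{i,j,k}y^1_jy^2_k$. For a vector-valued polynomial $f$, we write $f'$ for its Jacobian matrix and $[f]_\mu$ for the coefficient vector of the monomial $\mu$.

## 4. L-PCFGs and Bags of Rules

### 4.1 Basic Definitions

The non-terminals $\mathcal N$ are divided into non-empty sets $\mathcal I$ of in-terminals and $\mathcal P$ of pre-terminals. There are $n$ words and $m$ hidden values. A *state* is a pair $(a,h)\in\mathcal N\times[m]$, so there are $K=m|\mathcal N|$ states. The parameters are:

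- For $a\in\mathcal I$ and $b,c\in\mathcal N$, a tensor $T^{a\to b\,c}$. Its entry $(h_1,h_2,h_3)$ is the probability that $(a,h_1)$ is rewritten as $(b,h_2)\,(c,h_3)$.
- For $a\in\mathcal P$ and $x\in[n]$, a row vector $q_{a\to x}$. Its entry $h$ is the probability that $(a,h)$ emits $x$.
- For $a\in\mathcal I$, a column vector $\pi^a$. Its entry $h$ is the probability that the root has state $(a,h)$.

Erasing the hidden values from a derivation gives a skeletal tree $t$, with probability $p(t)$. We assume throughout that the tree grown from any state has at most $L<\infty$ non-terminal nodes in expectation.

### 4.2 The Tensor Form

Suppose that we are given tensors $C^{a\to b\,c}$, row vectors $c^\infty_{a\to x}$ and column vectors $c^1_a$. The *tensor-form algorithm* assigns the vector $c^\infty_{a\to x}$ to a node with rule $a\to x$. It assigns $C^{a\to b\,c}(y^1,y^2)$ to a node with rule $a\to b\,c$ whose children have vectors $y^1,y^2$. If the root has label $a$ and vector $y$, it returns $yc^1_a$.

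**Theorem 1 (Cohen et al., 2014, Theorem 3)** *Suppose that there are invertible matrices $G^a$, for $a\in\mathcal N$, such that*

$$C^{a\to b\,c}(y^1,y^2)=T^{a\to b\,c}(y^1G^b,y^2G^c)(G^a)^{-1},\qquad c^\infty_{a\to x}=q_{a\to x}(G^a)^{-1},\qquad c^1_a=G^a\pi^a. \tag{1}$$

*Then the tensor-form algorithm returns $p(t)$ for every skeletal tree $t$.*

The matrices $G^a$ cancel along each edge of the tree. Cohen et al. show that the same parameters also give the span marginals used in parsing.

### 4.3 Bags and Their Moments

We give a tree with root label $a$ one additional *start rule*, written $\to a$. This reveals nothing new: the root label is the only label that occurs more often on the left of the other rules than on their right. Let $\mathcal R$ be the set of all start, binary and lexical rules, and let $d=|\mathcal R|$. The *bag* of a tree is the vector $X\in\mathbb N^d$ of its rule counts.

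**Remark 2** *Call $a\to b\,b$ a twin rule. Exchanging the two subtrees below a twin rule does not change the bag. Hence the law of $X$ is unchanged if each $T^{a\to b\,b}$ is averaged with its transpose in the last two indices. We assume from now on that this has been done. The resulting $p$ is the original distribution with each such pair of subtrees put in random order. If the grammar uses no twin rules, nothing is lost. The rules $a\to b\,c$ and $a\to c\,b$, for $b\ne c$, remain distinct.*

Define

$$F(v)=\mathbf E\prod_{r\in\mathcal R}(1+v_r)^{X_r},\qquad \Omega_k=\nabla^kF(0).$$

Entry $(r_1,\dots,r_k)$ of the factorial moment $\Omega_k$ is the expected number of ordered $k$-tuples of distinct rule occurrences with types $r_1,\dots,r_k$. The tensors $\Omega_1,\dots,\Omega_k$ carry the same information as the ordinary moments of $X$ up to order $k$. We abbreviate

$$\Omega=\Omega_2=\mathbf E[XX^\top]-\operatorname{diag}(\mathbf E[X]).$$

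## 5. Roadmap

The next four sections develop the method:

- Section 6 expresses the moments of the bag in terms of the grammar.
- Section 7 inverts this relation, giving parameters that satisfy Eq. 1.
- Section 8 gives the estimation algorithm and its sample complexity.
- Section 9 shows when the singular value condition holds, and that the order of the moments cannot be lowered.

The longer proofs are in the appendices.

## 6. A Low-Rank Form for the Moments

### 6.1 Rule Polynomials

For each $a\in\mathcal N$ introduce variables $\alpha^a,\beta^a\in\mathbb R^m$, and collect them in $\xi=(\alpha,\beta)\in\mathbb R^{2K}$. We call the $2|\mathcal N|$ blocks of $\xi$ *slots*. Slot $a{\downarrow}$ holds $\alpha^a$, and slot $a{\uparrow}$ holds $\beta^a$. The block of a vector $\xi$ in slot $s$ is written $\xi^s$. Each rule has a polynomial:

$$g_{\to a}(\xi)=\pi^a\cdot\alpha^a,\qquad g_{a\to x}(\xi)=q_{a\to x}\beta^a,\qquad g_{a\to b\,c}(\xi)=\sum_{h_1,h_2,h_3}T^{a\to b\,c}_{h_1,h_2,h_3}\beta^a_{h_1}\alpha^b_{h_2}\alpha^c_{h_3}.$$

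Thus a rule *uses* slot $a{\uparrow}$ if $a$ is on its left, and uses slot $a{\downarrow}$ once for each occurrence of $a$ on its right. The learner knows which slots each rule uses. Together the polynomials form a map $g:\mathbb R^{2K}\to\mathbb R^d$.

Let $\beta_0\in\mathbb R^K$ list the expected number of nodes in each state, and let $\xi_0=(\mathbf 1,\beta_0)$. Define

$$W=g'(\xi_0)\in\mathbb R^{d\times2K},\qquad J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad \Lambda=J-\sum_r\nabla^2g_r(\xi_0).$$

**Theorem 3** *The symmetric matrix $\Lambda$ is invertible. There is an analytic map $v\mapsto\xi(v)$, defined near $0$, with $\xi(0)=\xi_0$ and*

$$\nabla F(v)=g(\xi(v)). \tag{2}$$

*Its Jacobian at $0$ is $A=\Lambda^{-1}W^\top$. In particular,*

$$\Omega=WA=W\Lambda^{-1}W^\top. \tag{3}$$

*Proof:* See Section A.2. ∎

### 6.2 An Interpretation

Let $\mathcal M_{i,j}$ be the expected number of children in state $j$ of a node in state $i$. The row sums of $R=\sum_{k\ge0}\mathcal M^k=(I-\mathcal M)^{-1}$ are expected tree sizes, so they are at most $L$. Let $B$ be the $(\alpha,\alpha)$ block of $\sum_r\nabla^2g_r(\xi_0)$. Then

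$$\Lambda=\begin{pmatrix}-B&I-\mathcal M^\top\\I-\mathcal M&0\end{pmatrix},\qquad \Lambda^{-1}=\begin{pmatrix}0&R\\R^\top&R^\top BR\end{pmatrix}. \tag{4}$$

Split $W$ as $(W_\alpha,W_\beta)$. A column of $W_\beta$ is the distribution of the rule that rewrites a state. A column of $W_\alpha$ gives the expected number of times each rule produces a state. Eq. 3 becomes

$$\Omega=W_\alpha RW_\beta^\top+W_\beta R^\top W_\alpha^\top+W_\beta R^\top BRW_\beta^\top .$$

The three terms count pairs of occurrences in which the first lies above the second, the second lies above the first, or neither lies above the other.

A learner with access to trees could count parent-child pairs, and would see $W_\alpha W_\beta^\top$ one non-terminal at a time. A learner with bags sees only the sum over all relative positions. What survives this summation is that row $r$ of $W$ vanishes in every slot that $r$ does not use.

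## 7. Recovering the Tensor Model from Counts

We first find directions $v$ in which $\xi(v)$ moves, to first order, within a single slot. We then recover the rule polynomials by differentiating Eq. 2 in these directions.

### 7.1 Isolating the Slots

Let $Y$ be a matrix whose rows are indexed by rules. For a slot $s$, let $Y^{[s]}$ be $Y$ with the rows of all rules that use $s$ set to zero. Let $Y^{[0]}$ be $Y$ with the rows of all twin rules set to zero.

The $m$ columns of $W^{[s]}$ in slot $s$ vanish. By Eq. 3, $\Omega^{[s]}$ therefore has rank at most $2K-m$, while $\Omega^{[0]}$ has rank at most $2K$. Our condition is that these ranks are attained.

**Condition 1** *The following quantity is positive:*

$$\sigma=\min\Big\{\sigma_{2K}(\Omega^{[0]}),\ \min_s\sigma_{2K-m}(\Omega^{[s]})\Big\}.$$

The condition involves only the observable matrix $\Omega$.

**Lemma 4** *Assume Condition 1. Then $W^{[0]}$ is injective, and the kernel of $W^{[s]}$ consists of the vectors supported on slot $s$. Let $P$ and $P_s$ be the orthogonal projectors onto the row spaces of $\Omega$ and $\Omega^{[s]}$. Then $P-P_s$ is a projector of rank $m$, and $A$ maps its range bijectively onto the vectors supported on slot $s$.*

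*Proof:* The matrix $\Omega^{[0]}=W^{[0]}A$ has rank $2K$. So $W^{[0]}$ and $W$ are injective, and $A$ is surjective. It follows that $\ker A=\ker\Omega$, and that $A$ maps the row space of $\Omega$ bijectively onto $\mathbb R^{2K}$.

Since $\Omega^{[s]}=W^{[s]}A$, the matrix $W^{[s]}$ has rank $2K-m$. Its kernel contains the vectors supported on slot $s$, and by dimension contains nothing else. Finally, the row space of $\Omega^{[s]}$ lies in that of $\Omega$. Hence $P-P_s$ projects onto those $v$ in the row space of $\Omega$ for which $W^{[s]}Av=0$. ∎

Let the columns of $V_s\in\mathbb R^{d\times m}$ be any orthonormal basis for the range of $P-P_s$. Place these matrices side by side, in the order of the slots, to form $V\in\mathbb R^{d\times2K}$. By Lemma 4,

$$G=AV$$

is block diagonal, with an invertible block $G_s$ for each slot. The matrix $G$ is unknown, but $U=\Omega V=WG$ is observable.

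### 7.2 Observable Representations

Write the rule polynomials in the coordinates given by $G$:

$$f(w)=g(\xi_0+Gw)=g(\xi_0)+Uw+f_2(w)+f_3(w).$$

Here a numerical subscript denotes a homogeneous part of that degree. Our aim is to find $f_2$ and $f_3$. What we can observe is

$$\nabla F(Vw)=\Omega_1+Uw+\omega_2(w)+\omega_3(w)+O(\|w\|^4),$$

where

$$\omega_2(w)=\tfrac12\Omega_3(\cdot,Vw,Vw),\qquad \omega_3(w)=\tfrac16\Omega_4(\cdot,Vw,Vw,Vw). \tag{5}$$

By Eq. 2, $\nabla F(Vw)=f(\eta(w))$ for the unknown map

$$\eta(w)=G^{-1}(\xi(Vw)-\xi_0)=w+\eta_2(w)+\eta_3(w)+O(\|w\|^4).$$

Comparing terms of degree two and three gives

$$\omega_2=f_2+U\eta_2,\qquad \omega_3-f_2'\,\eta_2=f_3+U\eta_3. \tag{6}$$

Each right-hand side has two unknowns, which we separate by their supports. For a monomial $\mu$ of degree two or three, let $\mathcal R_\mu$ be the set of rules that use all the slots of the variables in $\mu$, counted with multiplicity. Because $G$ is block diagonal, $[f]_\mu$ is supported on $\mathcal R_\mu$.

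For example, a monomial with one variable from each of $\mathtt{NP}{\uparrow}$, $\mathtt D{\downarrow}$ and $\mathtt N{\downarrow}$ can occur only for the rules $\mathtt{NP\to D\ N}$ and $\mathtt{NP\to N\ D}$. All the other rules are available to determine $[\eta]_\mu$.

Let $U^{[\mu]}$ be $U$ with the rows in $\mathcal R_\mu$ set to zero, and let $\Pi_\mu=(U^{[\mu]})^+$.

**Lemma 5** *Assume Condition 1. If $y$ is supported on $\mathcal R_\mu$, then $\Pi_\mu(y+Uz)=z$ for every $z$.*

*Proof:* Suppose that $\mu$ involves two different slots $s,s'$. Then every rule in $\mathcal R_\mu$ uses both, so $\ker W^{[\mu]}\subseteq\ker W^{[s]}\cap\ker W^{[s']}=\{0\}$. If $\mu$ involves only one slot, then $\mathcal R_\mu$ contains only twin rules, so $\ker W^{[\mu]}\subseteq\ker W^{[0]}=\{0\}$.

In both cases $U^{[\mu]}=W^{[\mu]}G$ is injective. The vector $y+Uz-U^{[\mu]}z$ is supported on $\mathcal R_\mu$. It is therefore orthogonal to the range of $U^{[\mu]}$, and $\Pi_\mu$ annihilates it. ∎

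Eq. 6 can now be solved one monomial at a time. For $\mu$ of degree two,

$$[\eta_2]_\mu=\Pi_\mu[\omega_2]_\mu,\qquad [f_2]_\mu=(I-U\Pi_\mu)[\omega_2]_\mu. \tag{7}$$

Then, for $\mu$ of degree three,

$$[f_3]_\mu=(I-U\Pi_\mu)[\omega_3-f_2'\,\eta_2]_\mu. \tag{8}$$

From these quantities we read off the following:

- $D^{a\to b\,c}$ is the tensor for which component $a\to b\,c$ of $f_3(w)$ equals $\sum_{i,j,k}D^{a\to b\,c}_{i,j,k}w^{a\uparrow}_iw^{b\downarrow}_jw^{c\downarrow}_k$. If $b=c$, it is taken to be symmetric in $j,k$.
- $d^\infty_{a\to x}$ is the part of row $a\to x$ of $U$ in slot $a{\uparrow}$.
- $c^1_a$ is the transpose of the part of row $\to a$ of $U$ in slot $a{\downarrow}$.
- $\Sigma^a$ is the $(a{\downarrow},a{\uparrow})$ block of $V^\top\Omega V+\sum_r\nabla^2f_{2,r}$.

Finally, set

$$C^{a\to b\,c}(y^1,y^2)=D^{a\to b\,c}(y^1,y^2)(\Sigma^a)^{-1},\qquad c^\infty_{a\to x}=d^\infty_{a\to x}(\Sigma^a)^{-1}. \tag{9}$$

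**Theorem 6** *Assume Condition 1. Then each $\Sigma^a$ is invertible, and the parameters $C^{a\to b\,c}$, $c^\infty_{a\to x}$ and $c^1_a$ satisfy Eq. 1 with $G^a=G_{a\downarrow}^\top$.*

*Proof:* By the definition of $f$, and by Remark 2 when $b=c$,

$$D^{a\to b\,c}(y^1,y^2)=T^{a\to b\,c}(y^1G^b,y^2G^c)\,G_{a\uparrow},\qquad d^\infty_{a\to x}=q_{a\to x}G_{a\uparrow},\qquad c^1_a=G^a\pi^a.$$

Eq. 3 gives $\Omega=A^\top\Lambda A$. Hence

$$V^\top\Omega V=G^\top\Lambda G=G^\top JG-\sum_r\nabla^2f_{2,r}.$$

So $\Sigma^a$ is the $(a{\downarrow},a{\uparrow})$ block of $G^\top JG$, which is $G^aG_{a\uparrow}$. Substituting $(\Sigma^a)^{-1}=G_{a\uparrow}^{-1}(G^a)^{-1}$ into Eq. 9 gives Eq. 1. ∎

In particular, suppose that a grammar satisfies Condition 1. Then every grammar with the same $m$, finite $L$, and the same $\Omega_2,\Omega_3,\Omega_4$ has the same distribution $p$.

## 8. Deriving Empirical Estimates

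Figure 1 applies the construction of Section 7 to estimated moments. Apart from $2|\mathcal N|+1$ SVDs of moment matrices and $2|\mathcal N|$ SVDs of differences of projectors, it needs $O(Md^4)+d^{O(1)}$ arithmetic operations.

---

**Inputs:** Bags $X^{(1)},\dots,X^{(M)}$, the number $m$ of hidden values, and a confidence parameter $\delta$.

**Algorithm:**

(Step 0: Moments)

- Divide the bags into $\lceil8\log(4d^4/\delta)\rceil$ groups of equal size, discarding any remainder. Estimate each entry of $\Omega_2,\Omega_3,\Omega_4$ by the median of its group averages.

(Step 1: Singular Value Decompositions)

- Let $\hat P$ project onto the top $2K$ right singular vectors of $\hat\Omega$.
- For each slot $s$, let $\hat P_s$ project onto the top $2K-m$ right singular vectors of $\hat\Omega^{[s]}$. Let $\hat V_s$ consist of the top $m$ right singular vectors of $\hat P-\hat P_s$.

(Step 2: Projection)

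- Compute $\hat U=\hat\Omega\hat V$, and compute $\hat\omega_2,\hat\omega_3$ by Eq. 5.

(Step 3: Separation)

- Compute $\hat\Pi_\mu=(\hat U^{[\mu]})^+$ for each monomial $\mu$ of degree two or three.
- Compute $\hat\eta_2,\hat f_2$ by Eq. 7, and then $\hat f_3$ by Eq. 8.

(Step 4: Final Parameters)

- Read off $\hat D^{a\to b\,c}$, $\hat d^\infty_{a\to x}$, $\hat c^1_a$ and $\hat\Sigma^a$. Compute $\hat C^{a\to b\,c}$ and $\hat c^\infty_{a\to x}$ by Eq. 9.

**Figure 1:** The spectral algorithm for bags of rules.

---

**Theorem 7** *There is an absolute constant $C_1$ with the following property. Assume Condition 1, and let $\Gamma=\max\{d,L,1/\sigma\}$ and $\epsilon,\delta\in(0,1)$. Run the algorithm in Figure 1 on the bags of*

$$M\ \ge\ \frac{\Gamma^{C_1}}{\epsilon^2}\log\frac2\delta$$

*independent trees. Let $\hat p(t)$ be the value of the tensor-form algorithm under the resulting parameters. Then, with probability at least $1-\delta$,*

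$$\sum_t|\hat p(t)-p(t)|\le\epsilon,$$

*where the sum is over skeletal trees of all sizes.*

The proof is in Appendix B. The data enter only through Step 0, so still weaker observations suffice.

**Corollary 8** *After a change to Step 0, Theorem 7 also holds in each of these settings:*

1. *For each tree, the learner sees only the number of rule occurrences in its bag, and four occurrences drawn uniformly without replacement.*
2. *Each observation is the sum of the bags of $k$ independent trees, for a known $k$. Here $\Gamma$ is replaced by $k\Gamma$.*

## 9. The Scope of the Method

Condition 1 makes $W$ injective, so each slot must be used by at least $m$ rules. For the two slots of a pre-terminal this gives $m\le n$ and $m\le2|\mathcal I||\mathcal N|$. These necessary bounds are generically sufficient, up to a constant factor. Define

$$m^*=\tfrac14(|\mathcal I|-1)(|\mathcal N|-2).$$

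The parameters of a grammar form $K+1$ probability vectors, one for each state and one for the root. A *$\rho$-perturbation* of a parameter setting $\theta_0$ is $(1-\rho)\theta_0+\rho\theta_1$, where the probability vectors of $\theta_1$ are independent and uniform on their simplices. The averaging in Remark 2 is applied afterwards, and does not affect $W$ or $\Omega$.

**Theorem 9** *Assume $m\le n$.*

1. *If $m\le m^*$, then Condition 1 holds for Lebesgue-almost every grammar with finite expected tree sizes.*
2. *Let $\ell\ge1$ be an integer such that $2(\ell+2)\big((2|\mathcal N|)^{1/\ell}m+2|\mathcal N|\big)\le m^*$. Let $\theta_0$ be any grammar with size bound $L$, let $0<\rho\le1/(4L)$, and let $\delta\in(0,1)$. Then a $\rho$-perturbation of $\theta_0$ has size bound $2L$. With probability at least $1-\delta$ it satisfies*

$$\sigma\ge\Big(\frac{\rho\delta}{dmL}\Big)^{C_2\ell},$$

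*where $C_2$ is an absolute constant.*

The proof is in Appendix C. For fixed $\ell$ and sufficiently large $|\mathcal I|$, part 2 allows $m$ to be of order $|\mathcal I||\mathcal N|^{1-1/\ell}$. In this range, perturbed grammars are learnable from bags in polynomial time, with no separate assumption on singular values.

The last theorem shows that the order of the moments in Theorem 6 is optimal.

**Theorem 10** *Let $m\ge2$, and take any grammar with positive parameters that satisfies Condition 1. There are grammars arbitrarily close to it that have the same $\Omega_1,\Omega_2,\Omega_3$ but a different distribution $p$.*

*Proof:* See Section A.3. ∎

## 10. Discussion

The mean of the bag determines the ordinary PCFG that would be read off the treebank. We have shown that its next three moments determine the latent refinement as well, and do so stably. A collection of per-tree or per-document rule counts therefore retains enough information to train a latent-variable parser, up to the ambiguity in Remark 2.

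The method has limitations. We have not optimized the exponent $C_1$, and we report no experiments. Condition 1 also ties $m$ to the number of rules, whereas a learner who sees trees can use larger fragments as features. It remains open whether higher moments of the bag can play the part of such fragments, and so give efficient learning when $m$ is much larger than $|\mathcal I||\mathcal N|$.

## Appendix A. Proofs of Theorems 3 and 10

The sum of the weighted rule polynomials is affine in $\beta$, so we can write

$$\sum_r(1+v_r)g_r(\xi)=\pi_v\cdot\alpha+\beta\cdot\Phi(\alpha,v).$$

Here $\pi_v$ has block $(1+v_{\to a})\pi^a$ for $a\in\mathcal I$, and is zero elsewhere. The map $\Phi(\cdot,v)$ is one step of the inside recursion, with rule $r$ weighted by $1+v_r$. We have $\Phi(\mathbf 1,0)=\mathbf 1$, and the Jacobian $\partial_\alpha\Phi(\mathbf 1,0)$ is $\mathcal M$.

### A.1 A Bound on Total Weight

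**Lemma 11** *Increase the binary and lexical parameters by non-negative amounts whose sum, for each parent state, is at most $\Delta\le1/(16L^2)$. Then the total weight of the finite derivations from any state is at most $1+4\Delta L$.*

*Proof:* Let $\lambda=R\mathbf 1$, so that $\mathcal M\lambda=\lambda-\mathbf 1$ and $\mathbf 1\le\lambda\le L\mathbf 1$. Put $\alpha=\mathbf 1+4\Delta\lambda$, and note that $\|\alpha\|_\infty^2\le2$. The inside map $\Phi^+$ for the increased parameters satisfies

$$\Phi^+(\alpha)\le\mathbf 1+4\Delta(\lambda-\mathbf 1)+16\Delta^2L^2\mathbf 1+2\Delta\mathbf 1\le\alpha.$$

Since $\Phi^+$ is monotone on non-negative vectors, its iterates from $0$ stay below $\alpha$. These iterates increase to the total weights. ∎

Multiply all binary and lexical parameters by $1+\Delta$, with $\Delta=1/(16L^2)$. The lemma then gives $\mathbf E(1+\Delta)^{|t|}\le5/4$ from every state, where $|t|$ is the number of non-terminal nodes. Hence the generating functions below are analytic near $0$. Moreover, the number $N=|t|+1$ of rule occurrences in a bag satisfies

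$$\mathbf E[N^8]=O(L^{16}). \tag{10}$$

### A.2 Proof of Theorem 3

Eq. 4 exhibits the inverse of $\Lambda$. Let $\alpha_i(v)$ be the expectation of $\prod_r(1+v_r)^{X_r}$ for a tree grown from state $i$, with no start rule. Conditioning on the first step of the derivation gives

$$\alpha(v)=\Phi(\alpha(v),v),\qquad F(v)=\pi_v\cdot\alpha(v).$$

Define $\beta(v)$ by the linear system

$$\beta(v)=\pi_v+\partial_\alpha\Phi(\alpha(v),v)^\top\beta(v).$$

Since $I-\mathcal M$ is invertible, the solution is unique and analytic near $0$. At $v=0$ it is $R^\top\pi_0=\beta_0$.

Put $\xi(v)=(\alpha(v),\beta(v))$, and define

$$\mathcal L(\xi,v)=\sum_r(1+v_r)g_r(\xi)-\alpha\cdot\beta.$$

The equations for $\alpha(v)$ and $\beta(v)$ give

$$\nabla_\xi\mathcal L(\xi(v),v)=0,\qquad F(v)=\mathcal L(\xi(v),v). \tag{11}$$

Differentiate the second identity in $v_r$. By the first identity, the dependence through $\xi(v)$ contributes nothing, and we obtain Eq. 2. Differentiating the first identity at $v=0$ gives $-\Lambda\,\xi'(0)+W^\top=0$. Thus $\xi'(0)=A$, and differentiating Eq. 2 gives Eq. 3. ∎

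### A.3 Proof of Theorem 10

Choose $a\in\mathcal I$ and $b\ne c$. Let $r$ be the rule $a\to b\,c$, and let $\bar r$ be the rule $a\to c\,b$. Choose non-zero vectors $y,z\in\mathbb R^m$ with $y\cdot\beta_0^a=0$ and $z\cdot\mathbf 1=0$. Add $\tau\,y\otimes z\otimes z$ to $T^r$, and subtract it from $T^{\bar r}$.

For small $\tau\neq0$ the parameters remain positive. The polynomial $\sum_{r'}g_{r'}$ is unchanged. So the parameters are still normalized, and $\mathcal M$, $\xi_0$ and $\Lambda$ are unchanged. Marking the new grammar by a tilde, we have

$$\tilde{\mathcal L}(\xi,v)=\mathcal L(\xi,v)+\tau(v_r-v_{\bar r})\psi(\xi),\qquad \psi(\xi)=(y\cdot\beta^a)(z\cdot\alpha^b)(z\cdot\alpha^c).$$

Each of the three factors of $\psi$ vanishes at $\xi_0$. Hence $\nabla_\xi\tilde{\mathcal L}(\xi(v),v)=O(\|v\|^3)$. Since $\Lambda$ is invertible, $\tilde\xi(v)=\xi(v)+O(\|v\|^3)$. Expanding $\tilde{\mathcal L}$ about its stationary point $\tilde\xi(v)$ and using Eq. 11 gives

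$$\tilde F(v)=\tilde{\mathcal L}(\xi(v),v)+O(\|v\|^6)=F(v)+\tau(v_r-v_{\bar r})\psi(Av)+O(\|v\|^5).$$

The middle term is homogeneous of degree four, so the first three moments agree. That term is not identically zero, because $A$ is surjective. The fourth moments therefore differ, and so do the distributions over trees. ∎

## Appendix B. Proof of Theorem 7

We first bound the error in $p$ by the error in the parameters. We then bound the error in the parameters by the error in the moments, and finally bound the error in the moments.

In this appendix, $x\lesssim y$ means that $x\le\Gamma^Cy$ for an absolute constant $C$. Condition 1 implies $4\le2K\le d\le\Gamma$, so absolute constants and powers of the dimensions can be absorbed.

### B.1 From Parameters to Trees

**Lemma 12** *Let $\hat T,\hat q,\hat\pi$ be real parameters, possibly negative. Suppose that each of the $K+1$ probability vectors of the grammar is within $\ell_1$ distance $\Delta\le1/(16L^2)$ of its estimate. Let $\hat p(t)$ be the sum, over hidden values, of the products of the estimated parameters. Then $\sum_t|\hat p(t)-p(t)|\le6\Delta L$.*

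*Proof:* Replace each parameter $\theta_i$ by $\theta_i^+=\theta_i+|\hat\theta_i-\theta_i|$, and call the resulting tree weights $p^+$. For any list of parameters, expanding the products shows that

$$\Big|\prod_i\hat\theta_i-\prod_i\theta_i\Big|\le\prod_i\theta_i^+-\prod_i\theta_i.$$

Thus $|\hat p(t)-p(t)|\le p^+(t)-p(t)$. By Lemma 11, the sum over $t$ is at most $(1+\Delta)(1+4\Delta L)-1\le6\Delta L$. ∎

### B.2 From Moments to Parameters

**Lemma 13** *For every choice of the orthonormal bases $V_s$, the norms of $G$, $G^{-1}$, $\Pi_\mu$ and $(\Sigma^a)^{-1}$ are $\lesssim1$.*

*Proof:* The matrices $W$, $R$ and $B$ are non-negative, and their entries sum to at most $K+L$, $KL$ and $2L$ respectively. By Eq. 4, $\|W\|\lesssim1$ and $\|A\|\lesssim1$. Also $\|G\|=\max_s\|G_s\|\le\|A\|$.

The columns of $V_s$ lie in the row space of $\Omega$, and $\sigma_{2K}(\Omega)\ge\sigma$. So for every $x\in\mathbb R^m$,

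$$\sigma\|x\|\le\|\Omega V_sx\|\le\|W\|\,\|G_sx\|.$$

This bounds $G^{-1}$, and hence also the inverse of $\Sigma^a=G_{a\downarrow}^\top G_{a\uparrow}$.

Next, $\sigma_{\min}(W^{[0]})$ and $\sigma_{2K-m}(W^{[s]})$ are at least $\sigma/\|A\|$. By Lemma 4, $\|W^{[s]}\xi\|$ is therefore at least $\sigma/\|A\|$ times the norm of the part of $\xi$ outside slot $s$. Given two different slots, that part has norm at least $\|\xi\|/\sqrt2$ for one of them. In both cases of the proof of Lemma 5, we obtain

$$\sigma_{\min}(W^{[\mu]})\ge\frac{\sigma}{\sqrt2\,\|A\|}.$$

Since $U^{[\mu]}=W^{[\mu]}G$, this bounds $\Pi_\mu$. ∎

We use three standard perturbation facts (see Stewart and Sun, 1990):

- (P1) If $Y$ has rank $k$, then the projectors onto the top $k$ right singular vectors of $Y$ and of $\hat Y$ differ in norm by at most $2\|\hat Y-Y\|/\sigma_k(Y)$.
- (P2) Suppose that two orthogonal projectors of equal rank differ in norm by $e$. Then any orthonormal basis matrix for the range of one is within $\sqrt2\,e$ of some orthonormal basis matrix for the range of the other.
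- (P3) If $Y$ is injective and $\|\hat Y-Y\|\le\sigma_{\min}(Y)/2$, then $\hat Y$ is injective and $\|\hat Y^+-Y^+\|\le4\|\hat Y-Y\|/\sigma_{\min}(Y)^2$.

**Lemma 14** *There is an absolute constant $C$ such that the following holds. If every entry of $\hat\Omega_2,\hat\Omega_3,\hat\Omega_4$ has error at most $e\le\Gamma^{-C}$, then $\sum_t|\hat p(t)-p(t)|\lesssim e$.*

*Proof:* By (P1) and Condition 1, $\|\hat P-P\|\lesssim e$ and $\|\hat P_s-P_s\|\lesssim e$. Apply (P1) again to $P-P_s$, whose non-zero singular values equal one, and then apply (P2). This gives exact orthonormal bases $V_s$ with $\|\hat V_s-V_s\|\lesssim e$. We compare the algorithm with the construction of Section 7 for these bases. They depend on the sample, but Theorem 6 and Lemma 13 hold for every choice.

Call an array *stable* if the entries of its exact value are $\lesssim1$ in absolute value, and the errors in its estimate are $\lesssim e$. The moments are stable by Eq. 10, and we have just shown that $V$ is stable. All arrays have $d^{O(1)}$ entries. Sums and contractions of a bounded number of stable arrays are therefore stable, as are the coefficients and derivatives of the polynomials that they define. By (P3), the pseudo-inverse of a stable injective matrix is stable whenever its exact value has norm $\lesssim1$.

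Using Lemma 13 at the two inversions, we find in turn that the following are stable:

1. $U$, $\omega_2$ and $\omega_3$;
2. all the matrices $\Pi_\mu$;
3. $\eta_2$ and $f_2$;
4. $f_3$ and the matrices $\Sigma^a$;
5. the matrices $(\Sigma^a)^{-1}$;
6. $C^{a\to b\,c}$, $c^\infty_{a\to x}$ and $c^1_a$.

The number of stages is fixed, so all exponents are absolute constants.

Now undo the linear transforms of Theorem 6, by defining

$$\hat T^{a\to b\,c}(y^1,y^2)=\hat C^{a\to b\,c}\big(y^1(G^b)^{-1},y^2(G^c)^{-1}\big)G^a,\qquad \hat q_{a\to x}=\hat c^\infty_{a\to x}G^a,\qquad \hat\pi^a=(G^a)^{-1}\hat c^1_a.$$

The transforms cancel along every edge, so these parameters give the same values $\hat p(t)$. By Theorem 6 and Lemma 13, they satisfy the hypothesis of Lemma 12 with $\Delta\lesssim e$. ∎

### B.3 Proofs of Theorem 7 and Corollary 8

Each entry of $\Omega_j$, for $j\le4$, is the mean of a statistic that lies between $0$ and $N^4$. By Eq. 10, its variance is $\lesssim1$.

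Let $k_0$ be the number of groups in Step 0. By Chebyshev's inequality, a group average is within two of its standard deviations of the mean with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy except with probability $\exp(-k_0/8)\le\delta/(4d^4)$. There are at most $4d^4$ entries. So with probability at least $1-\delta$, all of them have error at most

$$e\lesssim\sqrt{\log(2/\delta)/M}.$$

Lemma 14 now proves Theorem 7.

For part 1 of Corollary 8, note that every bag has $N\ge4$. Let $r_1,\dots,r_4$ be the sampled rules. Then $N(N-1)\cdots(N-j+1)$ times the indicator tensor of $(r_1,\dots,r_j)$ is an unbiased estimate of $\Omega_j$. Its entries lie between $0$ and $N^4$, so the same argument applies.

For part 2, the generating function of an observation is $F^k$. We estimate its derivatives of orders one to four as above, with $k\Gamma$ in place of $\Gamma$. Near $0$,

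$$F=\sum_{j\ge0}\binom{1/k}{j}(F^k-1)^j.$$

Only the terms with $j\le4$ affect $\Omega_2,\Omega_3,\Omega_4$, and the binomial coefficients are at most one in absolute value. This step therefore increases the errors by at most a factor $(k\Gamma)^{O(1)}$. ∎

## Appendix C. Proof of Theorem 9

### C.1 Assumptions and Definitions

In both parts we may assume that all parameters are positive. Let $\kappa$ be the minimum of $\sigma_{2K}(W^{[0]})$ and the values $\sigma_{2K-m}(W^{[s]})$. By Eqs. 3 and 4,

$$\sigma\ge\kappa^2/\|\Lambda\|,\qquad \|\Lambda\|=O(K+L). \tag{12}$$

It is therefore enough to bound $\kappa$ from below.

The matrix $W$ is block diagonal. For each $a\in\mathcal P$ it has an $n\times m$ block $Q^a$, with rows $q_{a\to x}$, in slot $a{\uparrow}$. The remaining block consists of the start and binary rules and the other slots, which we call *main* slots.

Fix $s$, either a slot or $0$. Call a main slot *active* if it is different from $s$. Fix an order on $\mathcal N$. A *triple* is a choice $(a,b,c)$ with $b<c$ and with $a{\uparrow},b{\downarrow},c{\downarrow}$ active. Both of its rules, $a\to b\,c$ and $a\to c\,b$, survive in $W^{[s]}$. We will use the following fact:

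$$\text{any }k\text{ active slots together meet at least }km^*\text{ triples.} \tag{13}$$

To see this, let each triple give weight $1/2$ to its ${\uparrow}$ slot and $1/4$ to each of its ${\downarrow}$ slots. An active ${\uparrow}$ slot lies in at least $\binom{|\mathcal N|-1}{2}$ triples. An active ${\downarrow}$ slot lies in at least $(|\mathcal I|-1)(|\mathcal N|-2)$ triples. So each active slot receives weight at least $m^*$.

Let $\xi$ be supported on the active slots. Define $\zeta$ by dividing each coordinate of $\xi$ by the corresponding coordinate of $\xi_0$. Then

$$(W\xi)_{a\to b\,c}=\sum_{h_1,h_2,h_3}\beta^a_{0,h_1}T^{a\to b\,c}_{h_1,h_2,h_3}\big(\zeta^{a\uparrow}_{h_1}+\zeta^{b\downarrow}_{h_2}+\zeta^{c\downarrow}_{h_3}\big),\qquad (W\xi)_{\to a}=\pi^a\cdot\zeta^{a\downarrow}.$$

In row $r$, the weights sum to $\mathbf E[X_r]$. The difference between the two rows of a triple is

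$$Y_{abc}(\zeta)=\sum_{h_1,h_2,h_3}\beta^a_{0,h_1}\big(T^{a\to b\,c}_{h_1,h_2,h_3}-T^{a\to c\,b}_{h_1,h_3,h_2}\big)\big(\zeta^{a\uparrow}_{h_1}+\zeta^{b\downarrow}_{h_2}+\zeta^{c\downarrow}_{h_3}\big). \tag{14}$$

We call the two parameters subtracted here a *mirror pair*. Moving probability within a mirror pair preserves normalization, and leaves $\mathcal M$ and $\beta_0$ unchanged. The *spread* of a slot is the largest coordinate of $\zeta$ in that slot minus the smallest.

**Lemma 15** *Assume $m^*\ge1$. Suppose that every active slot has spread at most $u$, and that $|(W\xi)_r|\le u\,\mathbf E[X_r]$ for every surviving start or binary rule $r$. Then $\|\zeta\|_\infty\le25u$.*

*Proof:* Since $m^*\ge1$, we have $|\mathcal I|\ge2$ and $|\mathcal N|\ge4$. So some start rule survives, some ${\uparrow}$ slot is active, and at least three ${\downarrow}$ slots are active.

Consider the first coordinate of $\zeta$ in each active slot. For every triple, the three first coordinates sum to at most $4u$ in absolute value. Comparing two triples that differ in one slot shows that the first coordinates of any two ${\downarrow}$ slots differ by at most $8u$. A surviving start rule bounds one of them by $2u$ in absolute value, so all are bounded by $10u$. The first coordinates of the ${\uparrow}$ slots are then bounded by $24u$. Adding the spread gives the claim. ∎

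### C.2 Proof of Part 1

The entries of $W$ are rational functions of the parameters. For each $s$, it therefore suffices to find one grammar for which $W^{[s]}$ has the required rank.

Begin with a positive grammar that has finite expected sizes, equal parameters in each mirror pair, and matrices $Q^a$ of rank $m$. By Eq. 13 and Hall's theorem, we can assign a different triple to each pair $(s',h)$, where $s'$ is an active slot and $2\le h\le m$.

Consider the triple assigned to $(s',h)$. Move a little probability within two of its mirror pairs: the one with all three indices equal to $1$, and the one whose index in slot $s'$ is changed to $h$. Choose the amounts so that their coefficients in Eq. 14 are $-\tau$ and $\tau$, for some small $\tau>0$. Then

$$Y_{abc}(\zeta)=\tau(\zeta^{s'}_h-\zeta^{s'}_1).$$

If $W^{[s]}\xi=0$, it follows that every active slot has spread zero. Lemma 15, with $u=0$, gives $\xi=0$. Together with the blocks $Q^a$, this gives the required rank. ∎

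### C.3 Proof of Part 2

Let $\lambda$ be the vector of expected sizes under $\theta_0$. The perturbed grammar satisfies

$$\mathcal M\lambda\le\lambda-\mathbf 1+2\rho L\mathbf 1\le\lambda-\tfrac12\mathbf 1.$$

Its expected sizes are therefore at most $2\lambda$, which gives the size bound $2L$.

Put $Z=dmL/(\rho\delta)$ and $\nu=|\mathcal N|$. All exponents written $O(1)$ below are absolute.

*Small parameters.* A coordinate of a uniform probability vector of length $k$ is below $x$ with probability at most $kx$. So, except with probability $\delta/4$, all coordinates of $\theta_1$ are at least $Z^{-O(1)}$. Every state can occur at the root or at one of its children. Hence, on this event, all entries of $\beta_0$ are at least $Z^{-O(1)}$, and so is $\varphi=\min_r\mathbf E[X_r]$. Also $\varphi\le1$, because of the start rules.

We will use one more property of uniform probability vectors. Given the sums of some disjoint pairs of coordinates, and all remaining coordinates, the splits within the pairs are independent and uniform.

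*The lexical blocks.* If $m=1$, then $\sigma_{\min}(Q^a)\ge n^{-1/2}$. Otherwise, fix all columns of $Q^a$ except one, and let $y$ be a unit vector orthogonal to the fixed columns. Since $y$ is orthogonal to a probability vector, two of its coordinates differ by at least $n^{-1/2}$.

Condition on everything but the split of $\theta_1$ between these two coordinates in the remaining column. The inner product of that column with $y$ is then uniform on an interval. Its length is at least $\rho n^{-1/2}$ times the sum of the two coordinates in $\theta_1$.

A union bound now shows that, except with a further probability $\delta/4$, each column of each $Q^a$ is at distance at least $Z^{-O(1)}$ from the span of the others. The value $\sigma_{\min}(Q^a)$ is at least $m^{-1/2}$ times the smallest such distance.

*The main block.* Condition on the sums of all mirror pairs and on all other parameters. This fixes $\beta_0$. We may restrict attention to outcomes in which the entries of $\beta_0$ and the pair sums in $\theta_1$ are at least $Z^{-O(1)}$.

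For fixed $\zeta$, the variables $Y_{abc}(\zeta)$ are now independent. Suppose that a triple meets a slot of spread at least $x$. Then one of the three-term sums in Eq. 14 has absolute value at least $x/2$. So $Y_{abc}(\zeta)$ has density at most $H/x$, where $H=Z^{O(1)}$. In addition, the size bound gives

$$|Y_{abc}(\zeta)-Y_{abc}(\bar\zeta)|\le6L\|\zeta-\bar\zeta\|_\infty. \tag{15}$$

Choose $u=Z^{-O(1)}$ so small that $u<1/25$ and

$$\chi:=56LH\sqrt u\le\frac{\delta}{8(2\nu+1)}.$$

Call $\zeta$ *bad* if $\|\zeta\|_\infty=1$ and $\|W^{[s]}\xi\|_\infty\le\varphi u^{\ell+1}$. We show that a bad vector is unlikely to exist.

Suppose that $\zeta$ is bad, and let $k_j$ be the number of slots with spread greater than $u^j$. By Lemma 15,

$$1\le k_1\le\dots\le k_{\ell+1}\le2\nu.$$

So there is some $j\le\ell$ with $k_{j+1}\le(2\nu)^{1/\ell}k_j$. Put $k=k_j$. In each slot of spread at most $u^{j+1}$, replace every coordinate by the first. Then round all coordinates towards zero to multiples of $u^{j+1}$. The resulting vector $\bar\zeta$ satisfies $\|\zeta-\bar\zeta\|_\infty\le2u^{j+1}$, and has these properties:

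1. At most $(2\nu)^{1/\ell}k$ of its slots are non-constant.
2. At least $k$ of its slots have spread at least $u^j/2$.
3. By Eq. 15, $|Y_{abc}(\bar\zeta)|\le14Lu^{j+1}$ for every triple.

Fix $j$ and $k$, and let $E=(2\nu)^{1/\ell}m+2\nu$. The number of grid vectors with entries in $[-1,1]$ that have property 1 is at most

$$2^{2\nu}(3/u^{j+1})^{kE}\le u^{-(\ell+2)kE}\le u^{-km^*/2}.$$

The last inequality is the hypothesis of the theorem. By Eq. 13, independence and the density bound, a fixed vector with property 2 has property 3 with probability at most $(56LHu)^{km^*}$. The product of these two bounds is $\chi^{km^*}$.

Since $\chi\le1/2$ and $m^*\ge\ell+1$, the sum over $j$ and $k$ is at most $2\ell\chi^{m^*}\le2\chi$. There are $2\nu+1$ choices of $s$. So the probability that any of them has a bad vector is at most $\delta/4$.

If there is no bad vector, then every $\xi$ supported on the active slots satisfies

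$$\|W^{[s]}\xi\|\ge\varphi u^{\ell+1}\|\zeta\|_\infty\ge Z^{-O(\ell)}\|\xi\|.$$

Combining this with the lexical blocks gives $\kappa\ge Z^{-O(\ell)}$, with probability at least $1-\delta$. Eq. 12 completes the proof. ∎
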